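\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\Lsc}{{\rm Lsc}}
\newcommand{\LC}{{\rm LC}}
\newcommand{\LACG}{{\rm LACG}}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\nn}{{\natural\natural}}

\begin{document}
\begin{center}
{\large\sc Subdifferential determination beyond line segments}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Let $f$ and $g$ be lower semicontinuous functions on a Banach space with
$\del f\subset\del g$. Lassonde gave conditions along line segments which
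force $f-g$ to be constant. We replace the segments by sections of any
finite dimension, convex or not, and, for the usual subdifferentials, by a
convex domain of any dimension. If $f$ and $g$ are continuous on such a
set, the range of $f-g$ has the same outer measure as the set of its values
at the singular points. Consequently, continuous regular functions with
nonempty subdifferentials are determined among continuous functions, on
convex domains in every Banach space and on connected regular domains in
$\R^n$. No condition of Lipschitz type is needed.

\section{Introduction}\label{intro}
Let $f$ and $g$ be lower semicontinuous (lsc) functions on a Banach space
$X$, and let $\Omega\subset X$ be open. We ask when the inclusion
\begin{equation}\label{incl}
\del f(x)\subset\del g(x)\quad\text{for all }x\in\Omega
\end{equation}
forces $f-g$ to be constant. If it does for every $f$ in a given class,
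$g$ is called \textit{subdifferentially determined} in that class.

For convex functions the answer is due to Moreau \cite{Mor65} and
Rockafellar \cite{Roc70}. Among locally Lipschitz functions, the regular
ones were treated by Rockafellar \cite{Roc82} and Correa-Jofr\'e
\cite{CJ89}, and the essentially smooth ones by Borwein-Moors \cite{BM98}.
Outside the Lipschitz setting, one line of work puts a quantitative
condition in place of Lipschitz continuity. It covers the primal lower
regular functions (Poliquin \cite{Pol91}, Thibault-Zagrodny \cite{TZ95}
and, in every Banach space, Ivanov-Konstantinov-Zlateva \cite{IKZ26}),
the regular strictly directionally Lipschitz functions
(Thibault-Zlateva \cite{TZla05}) and certain functions with bounded
subdifferentials (Wu-Ye \cite{WY00}). A second line of work imposes
conditions along line segments (Thibault-Zagrodny \cite{TZ10}, Lassonde
\cite{Las17,Las18}).
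\smallbreak
Our starting point is the main result of the second line,
\cite[Theorem 4.2]{Las18}. It compares the radial subderivative $g^r$ with
two regularizations $g^\natural\le g^\nn$, recalled in
Section~\ref{subsub}. The domain of $g$ is convex, and on every segment of
the domain, with direction $u$, one requires one of the following:
\begin{itemize}\itemsep0pt
\item[(1)] $g^\nn(\cdot\,;u)=g^r(\cdot\,;u)<+\infty$ everywhere, the last
endpoint excepted (the class $\Lsc^\nn(X)$);
\item[(2)] $g$ is continuous and
$g^\natural(\cdot\,;u)=g^r(\cdot\,;u)\in\R$ outside a countable set
(the class $\LC^{\natural n}(X)$);
\item[(3)] $g$ is generalized absolutely continuous (ACG) and the same
equality holds almost everywhere (the class $\LACG^{\natural a}(X)$).
\end{itemize}
The function $g$ is then determined, respectively, in the class $\Lsc(X)$
of all proper lsc functions, and in the classes $\LC(X)$ and $\LACG(X)$ of
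those which are continuous, or ACG, on the segments of their domain. In
the last two cases $\dom f$ has to be convex as well; see
Subsection~\ref{sharp}.

Segments give no information on a curved domain. Even when the domain is
the whole space, regular functions may fail the above conditions. We
therefore work on a \textit{section} $C=(x_0+L)\cap\Omega\cap\dom f$, where
$L$ is a subspace of any finite dimension. If the domain is convex and
$\del$ is one of the usual subdifferentials, we also allow $L=X$. We define
upper semismoothness of $g$ \textit{along $L$}, and we replace the
convexity of a finite-dimensional $C$ by a one-sided pointwise condition on
its normals. Let $E$ be the set of points of $C$ where one of these
properties fails. Our main result (Theorem~\ref{main}) gives, when $C$ is
connected and $f$, $g$ are continuous on $C$,
\begin{equation}\label{osc}
\sup_C\,(f-g)-\inf_C\,(f-g)=|(f-g)(E)|,
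\end{equation}
where $|\cdot|$ is Lebesgue outer measure. Nothing is assumed about the
size of $E$ or about curves in $C$.
\smallbreak
The case $\dim L=1$ yields the three parts of Lassonde's theorem, with
weaker hypotheses (Theorem~\ref{lines}). The case $L=X$ yields a result of
another kind (Theorems \ref{regular} and \ref{variant}): a regular function
which is continuous on its domain and has nonempty subdifferentials is
determined among the functions continuous on the same domain. This holds
for convex domains in every Banach space, and for connected regular domains
in $\R^n$. The latter statement is false in Hilbert space. To our
knowledge, the earlier results for regular functions all use some further
quantitative assumption. We also answer in the negative a question of
\cite[Subsection 5.1]{Las18}: a regular, radially Lipschitz continuous
function need not belong to $\Lsc^\nn(X)$.

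Some of the results quoted above are not contained in ours. Primal lower
regular functions may be discontinuous on their domain, and $f$ is only lsc
in \cite{TZla05}. Part (1) of Lassonde's theorem is strengthened here on
convex domains only, since its analogue for non-convex regular domains is
false (Subsection~\ref{sharp}).
\smallbreak
As in \cite{Las18}, the proof turns \eqref{incl} into an inequality between
subderivatives and then applies a test for constancy. On the real line such
tests are classical. In higher dimension a function with zero derivative on
a connected set need not be constant (Whitney \cite{Whi35}), and the main
work is to find a valid test. This is done in Section~\ref{test}. The
inequality between subderivatives is proved in Section~\ref{subsub}, and
the two are combined in Section~\ref{determination}.
Section~\ref{examples} gives examples and a variant.

\section{Links between functions and subderivatives on locally closed sets}
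\label{test}
In this section $C$ is a nonempty subset of a Banach space $Y$. We assume
that $C$ is \textit{locally closed}: each of its points is the centre of a
closed ball whose intersection with $C$ is closed. Closed balls are written
$B(x,r)$. Functions on $C$ are extended by $+\infty$. At a point $x$ where
$h$ is finite, the \textit{directional subderivative} is
$$
h^d(x;u):=\liminf_{t\searrow0,\ u'\to u}\frac{h(x+tu')-h(x)}{t},
$$
and $h$ is \textit{calm from below} at $x$ if $h(y)\ge h(x)-m\|y-x\|$ for
some $m$ and all $y$ near $x$. We begin with a standard type of consequence
of Ekeland's principle.

\begin{proposition}[Descent towards a point]\label{descent}
Let $h:C\to\xR$ be lsc.
\smallbreak
{\rm(1)} Let $b\in C$ and $R>0$ be such that $C\cap B(b,2R)$ is closed and
$h$ is bounded below on it. Assume that at each $y\in C$ with
$0<\|y-b\|<2R$ where $h$ is finite and calm from below, there is $u\ne0$
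such that $h^d(y;u)\le0$ and the derivative of $\|\cdot-b\|$ at $y$ in the
direction $u$ is at most $-\|u\|/7$. Then $h(b)\le h(a)$ for all
$a\in C\cap B(b,R)$.
\smallbreak
{\rm(2)} Let $C$ be convex. Assume that $h^d(y;b-y)\le0$ for all distinct
$y,b\in C$ such that $h$ is finite and calm from below at $y$. Then $h$ is
constant.
\end{proposition}

\begin{proof}
(1) Let $h(a)<+\infty$ and $\eps>0$. Put
$\psi(x):=8\eps\|x-b\|+\Lambda(\|x-b\|-R)^+$, with $\Lambda>0$ so large that
$h+\psi>(h+\psi)(a)$ on the sphere $\|x-b\|=2R$. Ekeland's principle gives
a point $y$ with $(h+\psi)(y)\le(h+\psi)(a)$ which minimizes
$h+\psi+\eps\|\cdot-y\|$ on $C\cap B(b,2R)$. Then $\|y-b\|<2R$, so $h$ is
calm from below at $y$. If $y\ne b$, minimality gives
$0\le h^d(y;u)-8\eps\|u\|/7+\eps\|u\|<0$. Hence $y=b$, and
$h(b)\le h(a)+8\eps R$.

(2) By (1) with $u=b-y$, each point of $C$ has a neighbourhood in which
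$h(b)\le h(a)$ for all $a,b\in C$. So $h$ is locally constant, and $C$ is
connected.
\end{proof}

The \textit{tangent cone} $T_C(x)$ consists of the limits of
$(x_j-x)/t_j$ with $x_j\in C$ and $t_j\searrow0$. When $\dim Y<\infty$ we
give $Y$ a Euclidean norm and denote by $N_C(x)$ the polar cone of
$T_C(x)$. We say that \textit{$C$ is upper semismooth at $\xb\in C$} if for
every $\eps>0$,
\begin{equation}\label{ussset}
\la p,x-\xb\ra\le\eps\|p\|\,\|x-\xb\|
\quad\text{for all $x\in C$ near $\xb$ and all }p\in N_C(x).
\end{equation}
This is one half of the semismoothness$^*$ of Gfrerer-Outrata \cite{GO21},
where the left-hand side carries an absolute value. It holds if $C$ is
(Clarke) regular at $\xb$, because limits of normals are then polar to
$T_C(\xb)$ \cite[Chapter 6]{RW98}. Thus it holds for convex sets and
$C^1$ manifolds. It is also preserved by finite unions of closed sets.

We need the viability theorem, for the map $x\mapsto B(V(x),\eps)$.

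\begin{fact}[{\cite[Chapter 3]{Aub91}, \cite[Section 4.2]{CLSW98}}]
\label{viab}
Let $S$ be a locally closed subset of a Euclidean space, $V$ a continuous
field of unit vectors on $S$, and $\eps>0$. Assume that
$\la p,V(x)\ra\le\eps\|p\|$ for all $x\in S$ and $p\in N_S(x)$. Then each
point of $S$ is the origin of a Lipschitz curve $\gamma:[0,T{[}\to S$,
$T>0$, such that $\|\gamma'-V(\gamma)\|\le\eps$ almost everywhere, and
either $T=+\infty$ or $\lim_{t\to T}\gamma(t)\notin S$.
\end{fact}

The next proposition is the core of the paper. Its proof studies a generic
point of an exceptional closed set, as in the Baire category arguments of
Denjoy's theory of integration \cite{Sak37}.

\begin{proposition}[Locally countable range]\label{core}
Let $g,k:C\to\R$ be continuous. Let $Z$ be the set of points of $C$ in
every neighbourhood of which $k$ takes uncountably many values. Assume that
for every $x\in Z$:
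\smallbreak
{\rm(a)} $g$ is calm from below at $x$;
\smallbreak
{\rm(b)} if $k$ is calm from below at $x$, then $k^d(x;u)\le0$ for every
$u\ne0$ with $g^d(x;u)<+\infty$.
\smallbreak\noindent
Assume also that either $C$ is convex, or $\dim Y<\infty$ and $C$ is upper
semismooth at every point of $Z$. Then $Z$ is empty.
\end{proposition}

\begin{proof}
Suppose that $Z\ne\emptyset$. Being closed in $C$, it is a Baire space. By
(a), it is the union of the relatively closed sets
$$
\{y\in Z: g(x)\ge g(y)-m\|x-y\|\text{ for all $x\in C$ with }\|x-y\|<1/m\},
\quad m\ge1.
$$
One of them contains a nonempty relatively open part of $Z$. After
intersecting $C$ with a small open ball which meets $Z$, we may therefore
assume that $g$ is Lipschitz on $Z$.

\smallbreak
\textit{First step.}
Let $\gamma$ be a continuous curve in $C$ with $\gamma(0)=y$. If
$\gamma(t)\notin Z$ for all small $t>0$, the continuous function
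$k\circ\gamma$ takes countably many values near $0$, so it is constant near
$0$. We deduce the following property.
\begin{itemize}
\item[$(*)$] If $k$ is calm from below at $y$ and the quotients
$(\gamma(t)-y)/t$ lie in a compact subset of $Y\setminus\{0\}$ for small
$t>0$, then $k^d(y;u)\le0$ for one of their cluster points $u$ as
$t\searrow0$.
\end{itemize}
This is clear if $k\circ\gamma$ is constant near $0$. Otherwise there are
$t_j\searrow0$ with $\gamma(t_j)\in Z$ and $(\gamma(t_j)-y)/t_j\to u\ne0$.
Then $y\in Z$, and $g^d(y;u)<+\infty$ because $g$ is Lipschitz on $Z$. So
(b) applies.

If $C$ is convex, we apply $(*)$ to segments. By
Proposition~\ref{descent}\,(2), $k$ is constant, which contradicts
$Z\ne\emptyset$. From now on we are in the finite-dimensional case.

\smallbreak
\textit{Second step.}
We select a point of $Z$. Let $Q$ be the union of $k(C\setminus Z)$ and of
the set of local minimum values of $k$ on $C$. Since $C$ has a countable
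base, $Q$ is countable. For each $c\in\R$, the set $Z\cap k^{-1}(c)$ is
nowhere dense in $Z$. Indeed, if it contained a nonempty set $Z\cap U$ with
$U$ open, then $k(C\cap U)\subset Q\cup\{c\}$ would be countable. For
$j,m\ge1$, let $F_{j,m}$ be the set of $y\in Z$ such that
\begin{equation}\label{Fjm}
\la p,x-y\ra\le\|p\|\,\|x-y\|/j
\quad\text{whenever } x\in C,\ \|x-y\|<1/m,\ p\in N_C(x).
\end{equation}
These sets are closed in $Z$, and $\bigcup_mF_{j,m}=Z$ for each $j$. By
Baire's theorem there is $\xb\in Z$ such that $k(\xb)\notin Q$ and, for
every $j$, some $F_{j,m}$ is a neighbourhood of $\xb$ in $Z$. We may assume
$\xb=0$. Since $k(0)\notin Q$, the first step shows:
\begin{itemize}
\item[$(**)$] Every continuous curve in $C$ starting at $0$ meets $Z$ at
arbitrarily small positive times.
\end{itemize}

\textit{Third step.}
Consider the convex cone
$$
M:=\Big\{u\in Y:\ \lim_{r\searrow0}\
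\sup\{\la p,u\ra: x\in C,\ \|x\|\le r,\ p\in N_C(x),\ \|p\|\le1\}=0\Big\}.
$$
We claim that $M$ is a linear subspace and that $M=T_Z(0)$.

Let $u\in T_Z(0)$ be a unit vector and let $j\ge1$. Choose $m$ such that
$F_{j,m}$ is a neighbourhood of $0$ in $Z$, and then $y\in F_{j,m}$ with
$0<\|y\|<1/m$ and $\|y/\|y\|-u\|\le1/j$. Letting $x\to0$ in \eqref{Fjm}, we
see that the limit which defines $M$, computed for $-u$, is at most $2/j$.
Hence $-T_Z(0)\subset M$.

Next let $u\in M$ be a unit vector and $\eps>0$. Fact~\ref{viab}, applied
near $0$ with $V\equiv u$, gives a curve in $C$ with
$\|\gamma(t)-tu\|\le\eps t$. By $(**)$, and since $\eps$ is arbitrary,
$u\in T_Z(0)$. Thus $-T_Z(0)\subset M\subset T_Z(0)$, and the claim follows.

Let $P$ be the orthogonal projection onto $M$. By the definition of $M$,
\begin{equation}\label{Pp}
\|Pp\|\le o(1)\|p\|\quad\text{for }p\in N_C(x),\text{ as $x\to0$ in }C.
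\end{equation}

\textit{Fourth step.}
Put $q(x):=\|x-Px\|^2-\|Px\|^2$. We claim that $q\le0$ on $C$ near $0$.
The field $V(x):=(x-2Px)/\|x\|$ has unit length, and
$\nabla q(x)=2\|x\|V(x)$. Choose $\rho>0$ such that $C\cap B(0,\rho)$ is
compact and, with $S:=\{x\in C:0<\|x\|<\rho\}$,
$$
q<0\ \text{ on }Z\cap S,\qquad
\la p,V(x)\ra\le\|p\|/2\ \text{ for }x\in S,\ p\in N_C(x).
$$
The first condition can be met because $T_Z(0)=M$, and the second by
\eqref{ussset} and \eqref{Pp}.

Suppose that $x_i\to0$ in $C$ with $q(x_i)>0$ and $\|x_i\|<\rho/4$. Let
$\gamma_i$ be a curve from $x_i$ given by Fact~\ref{viab} with $\eps=1/2$.
Almost everywhere we have $(q\circ\gamma_i)'\ge\|\gamma_i\|$. So
$q\circ\gamma_i$ is increasing and $\gamma_i$ stays away from $0$. Since
$\|\gamma_i\|\ge\sqrt{q\circ\gamma_i}$, we also get
$q(\gamma_i(t))\ge t^2/4$. The speed of $\gamma_i$ is at most $3/2$, so
$\gamma_i$ is defined on $[0,\rho/3]$ and remains there in
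$B(0,3\rho/4)$. By Ascoli's theorem, a subsequence converges to a curve
$\gamma$ in $C\cap B(0,3\rho/4)$ with $\gamma(0)=0$ and
$q(\gamma(t))\ge t^2/4$. This curve avoids $Z$ for $t>0$, contrary to
$(**)$.

\smallbreak
\textit{Fifth step.}
For $x\in C\setminus\{0\}$ near $0$ we now have $\|x-Px\|\le\|x\|/\sqrt2$.
With $W(x):=-x/\|x\|$, it follows from \eqref{Pp} that, near $0$,
$$
\la p,W(x)\ra\le\|Pp\|+\|p\|/\sqrt2\le3\|p\|/4
\quad\text{for all }p\in N_C(x).
$$
Let $y\ne0$ be a point of $C$ near $0$ at which $k$ is calm from below.
Fact~\ref{viab} and $(*)$ provide $u$ with $\|u-W(y)\|\le3/4$ and
$k^d(y;u)\le0$. Then $\la u,y/\|y\|\ra\le-1/4\le-\|u\|/7$. By
Proposition~\ref{descent}\,(1), $0$ is a local minimum point of $k$ on $C$.
This contradicts $k(0)\notin Q$.
\end{proof}

We can now allow an arbitrary exceptional set. For an interval, the
following test is close to Zygmund's monotonicity criterion
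\cite[Chapter VI]{Sak37}, where the hypothesis also bears on the image of
the exceptional set.

\begin{theorem}[Subderivative test for constancy]\label{sard}
Assume that $C$ is convex or that $\dim Y<\infty$. Let $g,h:C\to\R$ be
continuous and let $E\subset C$. Assume that for every $x\in C\setminus E$:
\smallbreak
{\rm(a)} $g$ is calm from below at $x$;
\smallbreak
{\rm(b)} $h^d(x;u)\le0$ for every $u\ne0$ with $g^d(x;u)<+\infty$;
\smallbreak
{\rm(c)} if $C$ is not convex, $C$ is upper semismooth at $x$.
\smallbreak\noindent
Then $|h(C)|=|h(E)|$.
\end{theorem}

\begin{proof}
The set $h(C)$ is an interval or is $\sigma$-compact, so it is measurable.
If $|h(E)|<|h(C)|$, there is a compact set $G\subset h(C)\setminus h(E)$
with $|G|>0$. Put
$$
\theta(c):=|G\cap{]}{-\infty},c]|,\qquad k:=\theta\circ h .
$$
The function $k$ is locally constant outside $h^{-1}(G)$, so the set $Z$ of
Proposition~\ref{core} is contained in $C\setminus E$. Since
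$k(y)-k(x)\le(h(y)-h(x))^+$, condition (b) passes from $h$ to $k$. Hence
$Z=\emptyset$. If $\dim Y<\infty$, it follows that $k(C)$ is countable. If
$C$ is convex, it follows that $k$ is constant on every segment of $C$.
Both are impossible, because $k(C)\supset\theta(G)=[0,|G|]$.
\end{proof}

Whitney's arc \cite{Whi35}, with $g=0$, shows that (c) cannot be omitted.

\section{Links between subderivatives and subdifferentials along a subspace}
\label{subsub}
We keep the framework of \cite{Las18}. Let $X$ be a real Banach space,
$f\in\Lsc(X)$, $\xb\in\dom f$ and $u\in X$. The \textit{radial} and
\textit{Clarke-Rockafellar subderivatives} are
\begin{align*}
f^r(\xb;u)&:=\liminf_{t\searrow0}\frac{f(\xb+tu)-f(\xb)}{t},\\
f^\uparrow(\xb;u)&:=\sup_{\delta>0}
\limsup_{\substack{t\searrow0\\(x,f(x))\to(\xb,f(\xb))}}
\inf_{v\in B(u,\delta)}\frac{f(x+tv)-f(x)}{t},
\end{align*}
with the value $-\infty$ outside $\dom f$. Lassonde's regularizations are
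$$
f^\natural(\xb;u):=\inf_{\alpha\ge0}\limsup_{x\to_u\xb}
f^r(x;u+\alpha(\xb-x)),\qquad
f^\nn(\xb;u):=\inf_{\alpha\ge0}\limsup_{x\to\xb}f^r(x;u+\alpha(\xb-x)).
$$
Here $x\to_u\xb$ means $x=\xb+tv$ with $t\searrow0$ and $v\to u$, while
$x=\xb$ is allowed in the second formula. We write $\del_{MR}$ for the
subdifferential of convex analysis and $\del_F$ for the Fr\'echet
subdifferential. The Clarke subdifferential is
$\del_Cf(\xb):=\{x^*\in X^*:x^*\le f^\uparrow(\xb;\cdot)\}$; when it is
nonempty, $f^\uparrow(\xb;\cdot)$ is its support function \cite{Roc80}.
The function $f$ is \textit{regular} at $\xb$ if
$f^d(\xb;\cdot)=f^\uparrow(\xb;\cdot)$, and \textit{Fr\'echet regular} at
$\xb$ if $\del_Cf(\xb)=\del_Ff(\xb)$. In finite dimension the first
property implies the second.
\smallbreak
A \textit{subdifferential} is an operator $\del$ with
$\del_{MR}\subset\del\subset\del_C$ which satisfies the Separation
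Principle:
\smallbreak\noindent
(SP) \textit{If $\varphi$ is convex and Lipschitz near $y\in\dom f$, and
$f+\varphi$ has a local minimum at $y$, then there are
$x^*\in-\del\varphi(y)$ and a net $(x_\nu,x^*_\nu)$ in the graph of
$\del f$ such that $(x_\nu,f(x_\nu))\to(y,f(y))$, $x_\nu^*\to x^*$ weak$^*$
and $\limsup_\nu\la x^*_\nu,x_\nu-y\ra\le0$.}
\smallbreak\noindent
Borrowing Ioffe's term, we call $\del$ \textit{trustworthy} if, in the same
situation, there are for every $\eps>0$ points $x,z\in B(y,\eps)$ and
subgradients $x^*\in\del f(x)$, $z^*\in\del\varphi(z)$ with
$\|x^*+z^*\|\le\eps$. This is true of the Clarke and Ioffe subdifferentials
in every Banach space, of the Fr\'echet and limiting subdifferentials in
Asplund spaces, and of the proximal subdifferential in Hilbert spaces; see
\cite{Iof12}.

\begin{fact}[{\cite[Facts 3.2 and 3.3]{Las18}, \cite[Theorem 3]{Las16}}]
\label{facts}
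Let $\del$ be a subdifferential, $f\in\Lsc(X)$ and $\xb\in\dom f$.
\smallbreak
{\rm(1)} There are $x_j\to\xb$ with $f(x_j)\to f(\xb)$ and
$\del f(x_j)\ne\emptyset$.
\smallbreak
{\rm(2)} The values $f^\natural(\xb;u)$ and $f^\nn(\xb;u)$ do not change if
$f^r(x;\cdot)$ is replaced in their definition by the support function of
$\del f(x)$.
\end{fact}

Fix a subdifferential $\del$ and a closed linear subspace $L\subset X$. Let
$\|x^*\|_L$ be the norm of the restriction of $x^*$ to $L$. For
$u\in L\setminus\{0\}$, let $f^d_L(\xb;u)$ be the directional subderivative
of the restriction of $f$ to $\xb+L$. With
$D_{\delta,\eta}:=\{\xb+tw:0<t<\eta,\ w\in X,\ \|w-u\|<2\delta\}$, we define
$$
f^\flat_L(\xb;u):=\liminf_{\delta\searrow0}\ \inf_{\alpha\ge0,\ \eta>0}\
\sup_{\substack{x\in D_{\delta,\eta}\\x^*\in\del f(x)}}
\Big(\la x^*,u+\alpha(\xb-x)\ra-\delta\|x^*\|_L\Big).
$$
The term $\delta\|x^*\|_L$ discards the large subgradients which are almost
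orthogonal to $u$, such as the normals to a curved domain. By
Fact~\ref{facts}\,(2),
\begin{equation}\label{flatnat}
f^\flat_L(\xb;u)\le f^\natural(\xb;u).
\end{equation}

The next result is a mean value inequality of the multidirectional type
introduced by Clarke-Ledyaev \cite{CL94}. The penalization argument is
modelled on the one used for segments in \cite{Las16}.

\begin{theorem}[Subdifferential bound for the subderivative along $L$]
\label{bound}
Assume that $\dim L<\infty$, or that $L=X$ and $\del$ is trustworthy. Let
$f\in\Lsc(X)$, $\xb\in\dom f$ and $u\in L\setminus\{0\}$. If there are
$t_j\searrow0$ and $u_j\to u$ in $L$ with $f(\xb+t_ju_j)\to f(\xb)$, then
$f^d_L(\xb;u)\le f^\flat_L(\xb;u)$.
\end{theorem}

\begin{proof}
To simplify the notation, let $\xb=0$. Take real numbers
$\mu>\mu'>\lambda>f^\flat_L(0;u)$. For arbitrarily small $\delta>0$ there
are $\alpha\ge0$ and $\eta>0$ such that $f$ is bounded below on the open
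set $D:=D_{\delta,\eta}$ and
\begin{equation}\label{drop}
\la x^*,u-\alpha x\ra-\delta\|x^*\|_L\le\lambda
\end{equation}
for all $x\in D$ and $x^*\in\del f(x)$. If $\dim L<\infty$, this inequality
also holds for the limit $(y,x^*)$ of any net as in (SP) with $y\in D$,
because $\|x^*_\nu\|_L\to\|x^*\|_L$ and
$$
\liminf_\nu\la x^*_\nu,u-\alpha x_\nu\ra
=\la x^*,u-\alpha y\ra-\alpha\limsup_\nu\la x^*_\nu,x_\nu-y\ra
\ge\la x^*,u-\alpha y\ra .
$$

\textit{First step.}
Let $A:=L\cap B(u,\delta)$. Take $\tau\in{]}0,\eta{[}$ so small that
$\alpha\tau<1$ and $\mu(1-\alpha s)\ge\mu'$ for all $s\in[0,\tau]$. Take
$j$ so large that $t_j<\tau$, $u_j\in A$ and $a:=t_ju_j\in\dom f$. The set
$K:=\{sv:t_j\le s\le\tau,\ v\in A\}$ has the closed bounded neighbourhood
$N:=\{x:d(x,K)\le\delta t_j/2\}\subset D$. For $\kappa>0$ put
$$
\varphi(x):=\min_{t_j\le s\le\tau}\big(\kappa\,d(x,sA)-\mu s\big).
$$
This function is $\kappa$-Lipschitz. It is convex, because $d(x,sA)$ is
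jointly convex in $(x,s)$ for $s\ge0$. For $\eps>0$, Ekeland's principle
gives a point $y$ which minimizes $f+\varphi+\eps\|\cdot-y\|$ on $N$ and
satisfies
\begin{equation}\label{level}
f(y)+\varphi(y)\le f(a)-\mu t_j .
\end{equation}
In particular $\kappa\,d(y,K)\le f(a)-\inf_Df+2|\mu|\tau$. So $y$ is
interior to $N$ when $\kappa$ is large, whatever the value of $\eps$.

\smallbreak
\textit{Second step.}
Fix such a $\kappa$. We claim that, for small $\eps$, the minimum defining
$\varphi(y)$ is attained at $s=\tau$. If not, then for every $z$ near $y$
the minimum defining $\varphi(z)$ is attained at some $s<\tau$. For
$v\in A$ and small $\sigma>0$, put
$$
z':=z+\sigma(v-\alpha z),\qquad s':=s+\sigma(1-\alpha s)\in[t_j,\tau].
$$
Since $(1-\sigma\alpha)sA+\sigma v\subset s'A$, we have
$d(z',s'A)\le d(z,sA)$, hence $\varphi(z')\le\varphi(z)-\sigma\mu'$. Thus
$\la-z^*,v-\alpha z\ra\ge\mu'$ for all $z^*\in\del\varphi(z)$ and $v\in A$,
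that is,
\begin{equation}\label{push}
\la-z^*,u-\alpha z\ra-\delta\|z^*\|_L\ge\mu'.
\end{equation}
Apply (SP) if $\dim L<\infty$, and trustworthiness otherwise, to the
function $\varphi+\eps\|\cdot-y\|$. We obtain a pair $(x,x^*)$ with
$x\in N$ satisfying \eqref{drop}, and a pair $(z,z^*)$ satisfying
\eqref{push}, such that $\|x-z\|\le\eps$, $\|z^*\|\le\kappa$ and
$\|x^*+z^*\|\le2\eps$. Therefore
$$
\mu'-\lambda\le2\eps(\|u-\alpha x\|+\delta)+\alpha\kappa\eps,
$$
which is false for small $\eps$.

\smallbreak
\textit{Third step.}
Now \eqref{level} reads $f(y)+\kappa\,d(y,\tau A)\le f(a)+\mu(\tau-t_j)$.
Letting $\kappa$ and $j$ tend to infinity, we find points $y_i$ with
$d(y_i,\tau A)\to0$ and $\limsup_if(y_i)\le f(0)+\mu\tau$. If
$\dim L<\infty$, let $b\in\tau A$ be a cluster point of $(y_i)$. Otherwise
let $b:=y_i$ with $i$ large. In both cases $b=\tau w$ with
$w\in L\cap B(u,2\delta)$, and $f(b)\le f(0)+(\mu+\delta)\tau$. Since
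$\delta$ and $\tau$ are arbitrarily small, $f^d_L(0;u)\le\mu$.
\end{proof}

We say that $g\in\Lsc(X)$ is \textit{upper semismooth along $L$} at
$x\in\dom g$, relative to $\del$, if its restriction to $x+L$ is calm from
below at $x$ and
$$
g^\flat_L(x;u)\le g^d_L(x;u)\quad\text{for all }u\in L\setminus\{0\}.
$$
There is no condition in the directions where $g^d_L(x;u)=+\infty$.

\begin{proposition}[Upper semismoothness along a line and along $X$]
\label{cases}
Let $\del$ be any subdifferential, $g\in\Lsc(X)$ and $x\in\dom g$.
\smallbreak
{\rm(1)} If $u\ne0$ and $g^\natural(x;v)=g^r(x;v)>-\infty$ for $v=\pm u$,
then $g$ is upper semismooth along $\R u$ at $x$.
\smallbreak
{\rm(2)} If $g$ is continuous at $x$ relative to $\dom g$ and Fr\'echet
regular on $\dom g$ near $x$, and if $\del_Fg(x)\ne\emptyset$, then $g$ is
upper semismooth along $X$ at $x$.
\end{proposition}

\begin{proof}
(1) For $L=\R u$ we have $g^d_L=g^r$ in nonzero directions, and calmness
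from below means $g^r(x;\pm u)>-\infty$. Use \eqref{flatnat} and the
positive homogeneity of $g^\natural$ and $g^r$.

(2) Calmness follows from $\del_Fg(x)\ne\emptyset$. Let
$\lambda>g^\uparrow(x;u)$ and $\delta>0$. For all $z\in\dom g$ near $x$ and
all small $t>0$, there is $v_t\in B(u,\delta)$ with
$g(z+tv_t)-g(z)\le\lambda t$. Any $z^*\in\del g(z)\subset\del_Fg(z)$ then
satisfies $\limsup_{t\searrow0}\la z^*,v_t\ra\le\lambda$, so
$\la z^*,u\ra-\delta\|z^*\|\le\lambda$. Taking $\alpha=0$, we get
\[
g^\flat_X(x;u)\le g^\uparrow(x;u)
=\sup\{\la x^*,u\ra:x^*\in\del_Fg(x)\}\le g^d(x;u).\qedhere
\]
\end{proof}

\section{Links between functions and subdifferentials on sections}
\label{determination}
Throughout this section, $\del$ is a subdifferential on a Banach space $X$,
the set $\Omega\subset X$ is open, and $f,g\in\Lsc(X)$ satisfy the
inclusion \eqref{incl}.

\begin{theorem}[Subdifferential determination on sections]\label{main}
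Let $L\subset X$ be a linear subspace and $x_0\in X$. Assume that the
restrictions of $f$ and $g$ to
$$C:=(x_0+L)\cap\Omega\cap\dom f\ne\emptyset$$
are finite and continuous, and that one of the following holds:
\smallbreak
{\rm(i)} $\dim L<\infty$;
\smallbreak
{\rm(ii)} $L=X$, $C$ is convex and $\del$ is trustworthy.
\smallbreak\noindent
Let $E$ be the set of points of $C$ at which $g$ is not upper semismooth
along $L$, together with, in case {\rm(i)}, those at which $C$ is not upper
semismooth. Then
$$
|(f-g)(C)|=|(f-g)(E)|.
$$
In particular, if $C$ is connected, then \eqref{osc} holds, and $f-g$ is
constant on $C$ if and only if $(f-g)(E)$ is a null set.
\end{theorem}

\begin{proof}
The set $C$ is locally closed. Indeed, for $x\in C$ and small $r$, the
continuity of $f$ on $C$ gives
$$
C\cap B(x,r)=(x_0+L)\cap B(x,r)\cap\{f\le f(x)+1\}.
$$
We apply Theorem~\ref{sard} in $x_0+L$ to $g|_C$ and $h:=(f-g)|_C$.
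Conditions (a) and (c) hold by the definition of $E$. To check (b), let
$x\in C\setminus E$ and $u\ne0$ with $(g|_C)^d(x;u)<+\infty$. The number
$r:=g^d_L(x;u)$ is at most $(g|_C)^d(x;u)$, and it is finite by calmness.
Moreover $u\in T_C(x)$ and $f$ is continuous on $C$, so
Theorem~\ref{bound} applies. Together with \eqref{incl}, it gives
$$
f^d_L(x;u)\le f^\flat_L(x;u)\le g^\flat_L(x;u)\le r .
$$
Choose $x_j=x+t_ju_j$ with $t_j\searrow0$, $u_j\to u$ in $L$ and
$\limsup_j(f(x_j)-f(x))/t_j\le r$. Then $x_j\in C$ for large $j$, and
$\liminf_j(g(x_j)-g(x))/t_j\ge r$. Subtracting, we obtain $h^d(x;u)\le0$.

If $C$ is connected, $h(C)$ is an interval, and the last assertions follow.
\end{proof}

For example, $f-g$ is constant on a connected $C$ when $E$ is countable, or
when $f-g$ is H\"older continuous with exponent $\beta\in{]}0,1]$ and $E$
has zero $\beta$-dimensional Hausdorff measure.
\smallbreak
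We first specialize to lines. For a segment
$[x,x+u]\subset\Omega\cap\dom g$ with $u\ne0$, write $x_t:=x+tu$, and let
$E_{x,u}$ be the set of $t\in{]}0,1{[}$ such that $g$ is not upper
semismooth along $\R u$ at $x_t$. A function on a segment has
\textit{Lusin's property} if it maps null sets to null sets.

\begin{theorem}[Subdifferential determination along lines]\label{lines}
Let $\Omega$ and $\dom g$ be convex. Then $f=g+{\rm const}$ on
$\Omega\cap\dom f$ in each of the following situations.
\smallbreak
{\rm(1)} For every segment as above, $E_{x,u}$ is null and
$g^\nn(x_t;u)<+\infty$ for all $t\in[0,1{[}$.
\smallbreak
{\rm(2)} Every $E_{x,u}$ is countable, $\dom f$ is convex, and
$f,g\in\LC(X)$.
\smallbreak
{\rm(3)} Every $E_{x,u}$ is null, $\dom f$ is convex, $f,g\in\LC(X)$, and
$f-g$ has Lusin's property on the segments of $\Omega\cap\dom f\cap\dom g$.
\end{theorem}

\begin{proof}
Let $x$ and $y=x+u$ be distinct points of $D:=\Omega\cap\dom f\cap\dom g$.
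Whenever $f$ and $g$ are finite and continuous on ${]}x,y{[}$, we can apply
Theorem~\ref{main} with $C={]}x,y{[}$, by removing two closed half-lines
from $\Omega$. In cases (2) and (3) this shows that $f-g$ is constant on
${]}x,y{[}$, hence on $[x,y]$.

In case (1), the function $t\mapsto g^\nn(x_t;u)$ is locally bounded above
on $[0,1{[}$. Indeed, suppose that $g^r(z;u+\alpha(x_t-z))\le\lambda$ for
$z$ near $x_t$. For $s$ near $t$ and $c:=1-\alpha(s-t)>0$ we have
$$
u+\alpha(x_t-z)=c\,\big(u+(\alpha/c)(x_s-z)\big),
$$
so $g^\nn(x_s;u)\le\lambda/c$. By Fact~\ref{facts}\,(2),
$f^r(x_t;u)\le f^\nn(x_t;u)\le g^\nn(x_t;u)$ whenever $x_t\in\dom f$. Now a
lsc function on an interval $[a,b]$, finite at $a$, is nonincreasing if its
lower right Dini derivative is nonpositive at each point of $[a,b{[}$ where
the function is finite \cite[Theorem 2.1\,(1)]{Las18}. So for each $b<1$
there is $\lambda$ such that $f(x_t)-\lambda t$ is nonincreasing on
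$[0,b]$. The same holds for the reversed segment, and for $g$ in place of
$f$. As $f$ and $g$ are lsc, they are continuous on $[x,y]$ and locally
Lipschitz on ${]}x,y{[}$. We conclude as in case (3).

Thus $f-g$ equals a constant $c_0$ on $D$. Let $z\in\Omega\cap\dom f$. By
Fact~\ref{facts}\,(1) and \eqref{incl}, there are $z_j\in D$ with
$z_j\to z$ and $f(z_j)\to f(z)$. Hence $g(z)\le f(z)-c_0$, and $z\in D$.
\end{proof}

By Proposition~\ref{cases}\,(1), applied to both orientations of a segment,
the three cases contain the three parts of \cite[Theorem 4.2]{Las18}, with
$\dom f$ convex in the last two. For part (3), recall that a difference of
ACG functions is ACG and therefore has Lusin's property
\cite[Chapter VII]{Sak37}. In part (1), the equality $g^\nn=g^r$ at every
point has been replaced by $g^\nn<+\infty$ and a condition at almost every
point.
\smallbreak
We now take $L=X$.

\begin{theorem}[Subdifferential determination of regular functions]
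\label{regular}
Assume that $C:=\Omega\cap\dom f=\Omega\cap\dom g$ is nonempty, that $f$
and $g$ are continuous on $C$, and that $g$ is Fr\'echet regular on $C$.
Assume also that one of the following holds:
\smallbreak
{\rm(i)} $X=\R^n$, and $C$ is connected and upper semismooth (for instance
regular) at each of its points;
\smallbreak
{\rm(ii)} $C$ is convex and $\del$ is trustworthy.
\smallbreak\noindent
Then \eqref{osc} holds with $E=\{x\in C:\del_Cg(x)=\emptyset\}$. In
particular, $f-g$ is constant on $C$ if this set is countable.
\end{theorem}

\begin{proof}
By Proposition~\ref{cases}\,(2), this subset of $C$ contains the set $E$ of
Theorem~\ref{main} for $L=X$.
\end{proof}

\section{Examples, comments and a variant}\label{examples}

\subsection{Regular functions outside the classes defined by segments}
\label{outside}
Theorem~\ref{regular}\,(i) allows domains which contain no segment, such as
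curved $C^1$ manifolds, and domains which branch, such as the union of a
parabola and one of its tangents. The following examples show that it also
adds functions defined on the whole space. In them, $K\subset[0,1]$ is a
Cantor set of positive measure, obtained by removing middle intervals.
\smallbreak
(a) Let $\psi\ge0$ be a $C^\infty$ function on $\R$ which vanishes exactly
on $K$, and let
$$g(\xi,\zeta):=\sqrt{(\zeta-\psi(\xi))^+}\quad\text{on }\R^2.$$
Up to a diffeomorphism this is $\sqrt{\zeta^+}$. So $g$ is continuous and
regular, with nonempty subdifferentials, and Theorem~\ref{regular} applies.
Let $u=(1,0)$ and $x=(a,0)$, where $a\in K$ is a limit of larger points of
$K$. For $z=(\xi,\psi(\xi))$ we have $g^r(z;u+\alpha(x-z))=+\infty$ as soon
as $-\psi'(\xi)(1-\alpha(\xi-a))>\alpha\psi(\xi)$. Since $-\psi'/\psi$ is
unbounded above in every gap of $K$, this happens along a sequence
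$z\to_ux$. Hence $g^\natural(x;u)=+\infty$, and
$g\notin\LACG^{\natural a}(\R^2)$, the largest of Lassonde's three classes.
\smallbreak
(b) Let $X=\ell^2$ with basis $(e_n)_{n\ge0}$, and put
$p_n:=e_n+n^{-1/2}e_0$ for $n\ge1$. Let $a_n\ge0$ be $C^\infty$,
$(1/n)$-Lipschitz functions on $X$ with pairwise disjoint supports $S_n$,
which attain maxima $A_n>0$ with $A_n\to0$. Let $S$ be the set of points
every neighbourhood of which meets infinitely many $S_n$, and assume that
$S$ meets no $S_n$. Define
$$
g(x):=-\sum_{n\ge1}a_n(x)\sin^2\big(n\la p_n,x\ra/A_n\big).
$$
This function is smooth outside $S$. Let $x\in S$. For $z\in S_n$ we have
$|g(z)|\le\|z-x\|/n$, so $g$ has Fr\'echet derivative $0$ at $x$. Moreover
$g^\uparrow(x;u)\le0$ for every $u$. Indeed, if $z$ lies in no $S_n$, then
$g(z+tu)\le0=g(z)$. If $z\in S_n$, the vector $v_n:=u-\la p_n,u\ra e_n$ is
orthogonal to $p_n$, so $g(z+tv_n)\le g(z)+t\|v_n\|/n$; and $v_n\to u$.
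Thus $\del_Cg=\del_Fg=\{g'\}$ everywhere, $g$ is regular, and
Theorem~\ref{regular}\,(ii) applies.

If $a_n(w_n)=A_n$, then for either sign there are points $z_n=w_n+s_ne_n$
with $0\le s_n\le\pi A_n/n$ and
\begin{equation}\label{steep}
g'(z_n)=\pm c_np_n+o(1),\qquad c_n/n\to1 .
\end{equation}
We make two choices of the functions $a_n$.

First, let $w_n:=4^{-n}e_{n+1}$ and $S_n\subset B(w_n,4^{-n}/10)$, so that
$S=\{0\}$. A line through $0$ meets at most one $S_n$, so $g$ is $C^\infty$
on every line. But \eqref{steep} with the plus sign gives
$\la g'(z_n),e_0-\alpha z_n\ra\to+\infty$ for every $\alpha$, that is,
$g^\nn(0;e_0)=+\infty$. So this regular, radially Lipschitz continuous
function is not in $\Lsc^\nn(X)$. This answers the question in
\cite[Subsection 5.1]{Las18}.

Second, let $a_n(x)$ depend only on $x_0:=\la x,e_0\ra$, with compact
support in the $n$-th gap of $K$, the gaps being numbered generation by
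generation. Then $S=\{x:x_0\in K\}$. Let $u_0>0$, and let $x_0\in K$ be a
limit of larger points of $K$. The sum of $1/n$ over the gaps in any
interval ${]}x_0,x_0+\eps{[}$ diverges, while $u\in\ell^2$. Hence
$\la p_n,u\ra\ge u_0/(2\sqrt n)$ for a sequence of gaps tending to $x_0$
from the right. For these $n$ we can take $w_n=x+t_nu$ with $t_n\searrow0$.
Since $A_n\le t_nu_0/n$, we have $z_n\to_ux$, and \eqref{steep} gives
$g^\natural(x;u)=+\infty$. So on \textit{every} segment from $\{x_0<0\}$ to
$\{x_0>1\}$, the equality $g^\natural=g^r$ fails on a set of positive
measure. This function is therefore also out of reach of
\cite[Theorem 5.2]{Las18}, which needs only a dense set of segments.

\subsection{Comments on the hypotheses}\label{sharp}
(a) \textit{Dimension.} Theorem~\ref{regular}\,(i) does not extend to
connected regular domains in Hilbert space. In $L^2(0,1)$, consider the arc
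$C:=\{\mathbf 1_{[0,t]}:0\le t\le1\}$, and let $g$ be $0$ on $C$ and
$+\infty$ elsewhere. For every $p\in L^2$, the Cauchy-Schwarz inequality
gives $\la p,\mathbf 1_{[s,t]}\ra=o(\|\mathbf 1_{[s,t]}\|)$ as $t-s\to0$.
So $\del_Fg=\del_Cg=L^2$ on $C$, and both $g$ and $C$ are regular. The
function $f:=g+\la\mathbf 1_{[0,1]},\cdot\ra$ has the same Fr\'echet and
Clarke subdifferentials as $g$.
\smallbreak
(b) \textit{Countability.} The countable set in Theorem~\ref{regular}
cannot be replaced by any null Cantor set $K_0\subset\R$. Choose continuous
functions $w_j:\R\to[0,1]$, equal to $1$ on $K_0$ and supported within
$1/j$ of $K_0$, with $\int w_j\le2^{-j}$. Let $g$ be a primitive of
$1+\sum_jw_j$. Let $f:=g+h$, where $h$ is continuous, nondecreasing,
nonconstant, and locally constant outside $K_0$. Near a point of $K_0$ the
difference quotients of $f$ and $g$ tend to $+\infty$, so
$\del_Cf=\del_Cg=\emptyset$ on $K_0$. Elsewhere both functions are $C^1$
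with the same derivative.
\smallbreak
(c) \textit{Continuity of $f$.} Let $g$ be the indicator function of the
regular set $C:=\{\zeta=0\}\cup\{\zeta=\xi^2\}\subset\R^2$. Let $f$ be $0$
on the line, $1$ on the rest of $C$, and $+\infty$ elsewhere. Then $f$ is
lsc and $\del_Ff=\del_Fg$, although $E=\emptyset$. So part (1) of
Lassonde's theorem has no analogue for non-convex regular domains.
\smallbreak
(d) \textit{Convexity of $\dom f$.} This hypothesis is not stated in
\cite[Theorem 4.2\,(2),\,(3)]{Las18}, but the proof there uses that $f$ is
finite along the segment, and the hypothesis cannot simply be dropped. On
$\R$, let $g(x):=-\sqrt{|1-x^2|}$. Let $f:=g$ on ${]}{-\infty},-1]$,
$f:=g+1$ on $[1,+\infty{[}$, and $f:=+\infty$ in between. Then
$g\in\LC^{\natural n}(\R)$, $f\in\LACG(\R)$ and $\del_Ff\subset\del_Fg$.

\subsection{Variant for the Clarke subdifferential}
For $\del=\del_C$ and an empty exceptional set, regularity can replace
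Fr\'echet regularity in Theorem~\ref{regular}\,(ii). Case (1) below is in
the spirit of \cite{WY00}. It shows that the functions of
Subsection~\ref{outside}\,(b) are determined in all of $\Lsc(X)$ by their
Clarke subdifferential.

\begin{theorem}[Subdifferential determination -- Clarke variant]
\label{variant}
Let $\Omega$ be an open subset of a Banach space $X$, and let
$f,g\in\Lsc(X)$ satisfy $\Omega\cap\dom f\ne\emptyset$ and
$\del_Cf\subset\del_Cg$ on $\Omega$. Assume that $C:=\Omega\cap\dom g$ is
convex, that $g$ is continuous on $C$, and that $g$ is regular with
$\del_Cg(x)\ne\emptyset$ at every $x\in C$. Then $f-g$ is a finite constant
on $C$ in each of the following situations.
\smallbreak
{\rm(1)} $g^r(x;y-x)<+\infty$ for all $x,y\in C$.
\smallbreak
{\rm(2)} $f$ is finite and continuous on $C$.
\end{theorem}

\begin{proof}
The set $C$ is locally closed, as in the proof of Theorem~\ref{main}. By
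Fact~\ref{facts}\,(1), $C\cap\dom f$ is dense in $\Omega\cap\dom f$. So $C$
meets $\dom f$, and each point of $C$ has a neighbourhood in which
$\dom f\subset C$.

The function $g$ is calm from below at each $x\in C$. Otherwise there would
be points $x_j$ with $0<\|x_j-x\|\le j^{-2}$ and
$g(x_j)-g(x)\le-j^2\|x_j-x\|$. The choice $t_j:=j\|x_j-x\|$ would give
$g^\uparrow(x;0)=g^d(x;0)=-\infty$, contrary to $\del_Cg(x)\ne\emptyset$.

Let $h:=(f-g)|_C$, a lsc function, and suppose that $h$ is finite and calm
from below at $x\in C$. Then $f$ is calm from below at $x$, so
$\del_Cf(x)\ne\emptyset$ by the sum rule for $\del_C$. Comparing support
functions, we get
$$
f^d(x;u)\le f^\uparrow(x;u)\le g^\uparrow(x;u)=g^d(x;u),
$$
and the last number is not $-\infty$. As in the proof of
Theorem~\ref{main}, it follows that $h^d(x;u)\le0$ whenever
$g^d(x;u)<+\infty$. In case (1), $h$ is constant by
Proposition~\ref{descent}\,(2). In case (2), Proposition~\ref{core} with
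$k=h$ shows that $h$ takes countably many values on each segment of $C$, so
$h$ is again constant.
\end{proof}

\end{document}
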